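# Finite-Sample Factor Selection in Weak Factor Models with Reversible, Locally Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding which series of a panel load on a latent factor. We give a procedure whose false discovery proportion is at most $q$ with probability at least $1-\delta$, for any numbers $N$ of series and $T$ of periods. Each error series must be time-reversible, and the errors must have a dependency graph, which may be unknown, with neighborhoods of size at most a known $d$. No moment or mixing condition is needed, and none on the strength or dynamics of the factors. The null hypotheses state that a series loads only on certain latent nuisance factors. The rotation is identified by a known bound on the number of non-null series in a reference set. For short-memory Gaussian errors, under regularity conditions on the factors and loadings, the procedure asymptotically attains the power of $t$-tests that use the true factors and variances. These conditions allow both $T$ and the ratio of the number of nonzero loadings to $d$ to be polylogarithmic in $N$. That power is optimal for i.i.d. Gaussian errors and orthonormal factors. A factor with at most $d$ loadings cannot in general be detected by any valid procedure.

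**Keywords.** Approximate factor models, False discovery proportion, Identification-robust inference, Time reversal, Weak factors.

## 1 Introduction

A latent factor is usually interpreted through the list of series that load on it. The list comes from the data that were also used to find the factor and to choose its rotation. When the factor is weak, its existence is in doubt as well. This paper gives an error guarantee for such lists that requires neither a large sample nor an estimable factor.

### 1.1 Factor selection in weak factor models

Uematsu and Yamagata (2021), hereafter UY, posed this *factor selection* problem as one of multiple testing. In their sparsity-induced weak factor (sWF) model, the $k$th of $r$ factors has about $N^{\alpha_k}$ nonzero loadings, and $T\asymp N^\tau$. They threshold debiased $t$-statistics so as to control the false discovery rate (FDR), pooled over the factors, as $N,T\to\infty$. Their FDR theorem takes $r$ as known, assumes sub-Gaussian errors that are i.i.d. over time, and requires $\alpha_1+(1\vee\tau)/2<3\alpha_r/2+\tau/2$.

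Later work has widened the range in which loadings are approximately normal; see Bai and Ng (2023), Choi and Yuan (2024), Fan et al. (2024) and Jiang et al. (2026). Wei and Zhang (2024) approximately recover supports when the exponents exceed $1/2$. Cui et al. (2026) obtain oracle inference after a sparse rotation, and arXiv:2612.33966 bootstraps the maximal loading error.

These results, including the nonasymptotic bounds of Fan et al. (2024), presuppose enough signal to estimate the factors. That premise can be the very question at issue. UY report a residual factor with only two significant loadings, and persistent errors are known to create factors that do not exist (Onatski and Wang, 2021).

### 1.2 Toward finite-sample inference

An exact guarantee faces three obstacles. The serial and cross-sectional dependence of the errors is unknown. The estimated factor depends on the series being tested. Finally, null series load on other latent factors, which cannot be projected out exactly.

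For the first, we split each series into parts that are even and odd under time reversal. The even part proposes a sign and a hurdle, and the odd part tests them. Series that clear the hurdle in the wrong direction measure the number of mistakes. This counting idea comes from knockoffs (Barber and Candès, 2015, 2019) and mirror statistics (Dai et al., 2023). Reversed series were used as controls in causality testing by Haufe et al. (2013). The ordinary mirror threshold can fail under dependence (Zhang, 2026), so we use the coloring argument of Janson (2004).

For the second, we estimate factors by portfolios of a few series, as in Pelger and Xiong (2022), and prove a bound that holds for all such portfolios and all rotations at once. Simultaneous bounds on false discoveries were developed by Goeman and Solari (2011) and Katsevich and Ramdas (2020). Uniformity over rotations follows from sample compression (Littlestone and Warmuth, 1986).

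For the third, some rotation annihilates the nuisance factors *exactly*, however poor the portfolios are. This rotation is unknown and random, but the simultaneous bound covers it. We therefore take the worst case over the rotations that the data cannot reject, in the manner of Anderson and Rubin (1949) and Dufour (1997).

### 1.3 Contributions

Theorem 1 bounds the number of wrongly signed loadings in finite samples, simultaneously over a catalog of factor estimates and over all their rotations. It assumes only reversibility and a known bound on the neighborhoods of a dependency graph.

Theorem 2 turns this into control of the false discovery proportion (FDP) for *fixed* hypotheses, given a sparsity or exclusion restriction. Without that restriction it still gives a test of the number of factors and a lower confidence bound on their size. We know of no earlier finite-sample FDP or FDR guarantee for loadings on latent factors with dependent errors. The resampling method of Chung and Storey (2015) has a similar aim but no such guarantee.

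Theorem 3 shows that, for short-memory Gaussian errors and regular factors and loadings, the guarantee costs no power asymptotically relative to least squares on the true factors. In the sWF model with bounded loadings, it covers every $\tau>0$ and every factor whose exponent $\alpha_k\in(0,1)$ differs from the others. It requires $d$ to be polynomially smaller than $N^{\alpha_k}$, and the sparsity bound to separate the factor from the stronger ones. Theorem 4 gives two converses.

### 1.4 Notational remarks and organization

Let $N\ge3$, $L=\log N$ and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\iota_k$ for the $k$th unit vector, and $\Phi$ for the standard normal distribution function. We set $\operatorname{sgn}(0)=1$ and $(x)_+=\max(x,0)$. The positive constants $c,C$ may change from line to line.

Section 2 gives the model, Section 3 the procedure, and Section 4 the theory. Section 5 concludes. All proofs are in the Supplementary Material.

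## 2 Factor Models with Reversible Errors

We observe the $T\times N$ matrix
$$X=FB'+E,\qquad\text{with columns}\qquad x_i=Fb_i+e_i\in\mathbb R^T .$$
The matrices $F\in\mathbb R^{T\times r}$ and $B=(b_1,\dots,b_N)'$ are arbitrary and nonrandom. Random factors independent of $E$ are covered by conditioning. Let $\mathcal S_\ell$ be the support of the $\ell$th column of $B$.

Let $J$ reverse time, so that $(Jy)_t=y_{T+1-t}$. For a vector or matrix $y$ with $T$ rows, put $y^\pm=(y\pm Jy)/2$.

**Assumption 1** (Reversibility). For each $i$, the vectors $e_i$ and $Je_i$ have the same distribution.

**Assumption 2** (Local dependence). There is a graph on $[N]$, in which every vertex has at most $d-1$ neighbors, such that the errors of any two disjoint sets of series with no edge between them are independent. The integer $d$ is known. The graph need not be.

Assumption 1 holds for the following series, and the law may differ across $i$:

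- i.i.d. sequences with any distribution;
- all stationary Gaussian processes, including those with long memory;
- coordinatewise functions of independent reversible processes, such as log-normal stochastic volatility models without leverage;
- after demeaning the data, Gaussian processes with centered stationary increments, and random walks with symmetric i.i.d. steps.

It generally fails for non-Gaussian ARMA processes (Weiss, 1975). It concerns one series at a time, so leads and lags between series are allowed.

Assumption 2 covers unknown clusters, spatial moving averages and Gaussian errors with sparse cross-covariances. Dependence between neighbors may be arbitrarily strong. The assumption neither implies nor follows from the pairwise correlation condition of UY.

Fix an integer $k\ge1$. Call $\mathcal I\subset[N]$ a *$k$-carrier* if the vectors $b_i$, $i\notin\mathcal I$, span a space of dimension at most $k-1$. Outside such a set, $k-1$ factors suffice. The notion does not depend on the rotation, and it has three main instances:

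- $\mathcal S_k\cup\dots\cup\mathcal S_r$ is a $k$-carrier.
- Each single support $\mathcal S_\ell$ is a $k$-carrier whenever $k\ge r$.
- The empty set is a $k$-carrier exactly when $\operatorname{rank}B<k$.

For a $k$-carrier $\mathcal I$, we test $H_0^{(i)}:i\notin\mathcal I$ for all $i\in[N]$. When $\mathcal I=\mathcal S_\ell$, these are the hypotheses $b_{i\ell}=0$. A selected set $\widehat{\mathcal S}$ has
$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\setminus\mathcal I|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$

**Assumption 3** (Identification). The set $\mathcal I$ is a $k$-carrier, and $|\mathcal I\cap\mathcal K|\le\bar s$ for a given reference set $\mathcal K\subset[N]$ and a given number $\bar s$.

With $\mathcal K=[N]$ this is a sparsity bound. With $\bar s=0$ it is an exclusion restriction. Wang et al. (2017) use similar restrictions for latent confounders. The assumption places no lower bound on any signal.

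## 3 Inferential Methodology

### 3.1 Reversal statistics

A *design* $\omega$ consists of two things:

- a nonrandom $N\times k$ weight matrix $W$ with at most $m$ nonzero rows, whose series we call the *anchors*;
- for each $i$, a sign $\varsigma_i\in\{-1,1\}$ and a hurdle $u_i\in[0,\infty]$, both measurable functions of $x_i^+$ and of the anchor series.

A *catalog* $\Omega$ is a finite set of designs, fixed in advance.

The columns of $G=XW$ are the estimated factors. For a rotation vector $h\in\mathbb R^k$, define
$$z_i(h)=\frac{x_i'G^-h}{T},\qquad \theta_i(h)=\frac{b_i'F'G^-h}{T}. \tag{1}$$
Thus $\theta(h)$ is a linear combination of the columns of $B$, and $z(h)$ estimates it. The discoveries, the mirror count and the number of sign errors are
$$\widehat{\mathcal S}(\omega,h)=\{i:\varsigma_iz_i(h)>u_i\},\qquad D(\omega,h)=\#\{i:\varsigma_iz_i(h)<-u_i\},$$
$$V(\omega,h)=\#\{i\in\widehat{\mathcal S}(\omega,h):\varsigma_i\theta_i(h)\le0\}.$$
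For $\delta\in(0,1)$, our observable bound on $V$ is
$$\overline V(\omega,h)=\Big(\sqrt{D(\omega,h)}+\sqrt{2\Delta}\Big)^2+d(m+k+1),\qquad \Delta=d\log\frac{(4N)^{k+2}|\Omega|}{\delta}. \tag{2}$$

### 3.2 Eliminating the rotation

For $A\subset[N]$, put
$$n_W(h,A)=\max_{\omega,\ \lambda}\Big(|A\cap\widehat{\mathcal S}(\omega,\lambda h)|-\overline V(\omega,\lambda h)\Big)_+ ,$$
where $\omega$ ranges over the designs with weight matrix $W$, and $\lambda$ over $\mathbb R$. This is a lower bound on the number of nonzero entries of $\theta(h)$ in $A$.

Call $h\ne0$ *plausible* for $W$ if $n_W(h,\mathcal K)\le\bar s$. The *certificate* of $A$ is
$$\underline n_W(A)=\min\{n_W(h,A):h\text{ is plausible for }W\}, \tag{3}$$
taken to be zero if no vector is plausible.

### 3.3 Global inference for the loadings

We now fix the catalog. Let $m_0=\lceil L^9\rceil$, $m=km_0$ and $H=\lceil L^2\rceil$. Each column of $W$ is an average of $m_0$ signed unit vectors, with repetitions allowed. Let $g$ range over the grid $(NT)^{-1}\mathbb Z^k\cap[-N,N]^k$, and put
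$$z_i^+=x_i'G^+g/T,\qquad \varsigma_i=\operatorname{sgn}z_i^+ .$$
Note that $x_i'G^+=x_i^{+\prime}G^+$. Each pair $(W,g)$ gives designs of two kinds.

- The *probe design* has $u_i=0$ if $i\in\mathcal K$ and $|z_i^+|>1/L$, and $u_i=\infty$ otherwise.
- For $j\in[N]$, the *selection design* has $u_i=(2\mathtt t_j\hat\sigma_i-|z_i^+|)_+$, where $\mathtt t_j=\sqrt{2\log(N/j)}$.

To define $\hat\sigma_i$, let $\hat e_i$ be the residual from projecting $x_i^+$ on $G^+$, and let $a=Gg/(2T)$. Then
$$\hat\sigma_i^2=\Big(\sum_{|l|\le H}\hat\gamma_i(l)\sum_ta_ta_{t+l}\Big)_+,\qquad \hat\gamma_i(l)=\frac2T\sum_t\hat e_{ti}\hat e_{t+l,i},$$
with sums over the available dates. The catalog has at most $(2N)^m(2N^2T+1)^k(N+1)$ members.

**Procedure 1.** Fix $q,\delta\in(0,1)$.

1. For each $M\in[N]$, construct $v_1,\dots,v_k\in\mathbb R^N$ in turn. Let $\tilde X=(\tilde x_1,\dots,\tilde x_N)$ be the residual of $X$ on $Xv_1,\dots,Xv_{j-1}$. Choose $(i,v_j)$ to maximize $\tilde x_i'\tilde Xv$ over $i\in[N]$ and over the vectors $v$ with $M$ entries equal to $\pm1/M$ and all others zero. This only requires sorting each row of $\tilde X'\tilde X$.
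2. For each $j$, draw $m_0$ indices uniformly, with replacement, from the support of $v_j$. Average the corresponding unit vectors, with the signs of $v_j$, to obtain the $j$th column of $W_M$.
3. Consider all sets $A=\widehat{\mathcal S}(\omega,h)$ such that $\omega$ has a weight matrix $W\in\{W_1,\dots,W_N\}$ and $\underline n_W(A)\ge(1-q)|A|$. Report as $\widehat{\mathcal S}$ one with the largest certificate.
4. Report also $\underline N_k=\max_M\min_{h\ne0}n_{W_M}(h,[N])$.

The empty set, obtained at $h=0$, always qualifies in Step 3.

**Remark 1.** For fixed $k$, the procedure needs polynomially many arithmetic operations, although the degree is large. Each $W_M$ has polynomially many designs. All the sets and counts involved are constant on the faces of the arrangement formed by the hyperplanes $z_i(h)=0$, $z_i(h)=\pm u_i$ and $u_jz_i(h)=\pm u_iz_j(h)$, taken over finite hurdles.

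## 4 Theory

### 4.1 Theory on error control

**Theorem 1** (Simultaneous bound). *Suppose Assumptions 1 and 2 hold. For all $N,T,F,B$ and every catalog, with probability at least $1-\delta$,*
$$V(\omega,h)\le\overline V(\omega,h)\quad\text{for all }\omega\in\Omega\text{ and all }h\in\mathbb R^k. \tag{4}$$

The design and the rotation may therefore be chosen after inspecting the data. The target $\theta(h)$ in (4) is random, as is usual for rotated loadings (Bai, 2003). The next theorem has fixed targets.

**Theorem 2** (FDP control). *Suppose Assumptions 1 and 2 hold. On the event (4), the following are true.*

*(i) Every $k$-carrier has at least $\underline N_k$ elements. In particular, $\underline N_k>0$ implies $\operatorname{rank}B\ge k$.*

*(ii) If $\mathcal I$ satisfies Assumption 3, then $|A\cap\mathcal I|\ge\underline n_W(A)$ for all $A\subset[N]$ and all $W$ in the catalog.*

*Consequently, under Assumptions 1–3, Procedure 1 satisfies*
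$$\mathbb P(\mathrm{FDP}>q)\le\delta\qquad\text{and}\qquad\mathrm{FDR}\le q+\delta \tag{5}$$
*for all $N$, $T$, $F$ and $B$.*

Part (i) gives a level-$\delta$ test of the hypothesis that there are fewer than $k$ factors. It remains valid for the integrated errors listed in Section 2.

**Remark 2.** The proofs use only that $J$ is symmetric and $J^2=I_T$. Taking $J=\operatorname{diag}((-1)^t)$ covers standard GARCH errors with symmetric innovations. Also, if the law of $E$ is within total variation distance $\delta'$ of a law satisfying Assumptions 1 and 2, then (4) and (5) hold with failure probability $\delta+\delta'$.

### 4.2 Theory on power

Now let $N\to\infty$, with $k$, $q$ and constants $c_0,C_0>0$ fixed. Factor $k$ is the target, and the first $k-1$ factors are nuisance factors. They need not be ordered by strength. Let $F_1$ and $B_1$ be the first $k$ columns of $F$ and $B$, and put
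$$s=|\mathcal S_k|,\qquad \mathcal S'=\bigcup_{\ell>k}\mathcal S_\ell,\qquad \mathcal I=\mathcal S_k\cup\mathcal S',\qquad d_0=d+|\mathcal S'|.$$

**Assumption 4** (Errors and factors). We have $L^{20}\le T\le N^{C_0}$. Each $e_i$ is centered, stationary and Gaussian. Its covariance matrix $\Gamma_i$ has eigenvalues at least $c_0$, and its autocovariances satisfy $\sum_l(1+|l|)|\gamma_i(l)|\le C_0$. The eigenvalues of $F_1'F_1/T$ lie in $[c_0,C_0]$, and $\|F_1'JF_1\|\le T/L^4$.

**Assumption 5** (Loadings). The entries of $B_1$ and the numbers $\|Fb_i\|/\sqrt T$ are at most $C_0$ in absolute value. Moreover:

(a) $L^{20}d_0\le s\le N^{1-c_0}$, and at least $c_0s$ series have $|b_{ik}|\ge c_0$.

(b) For every unit vector $\beta\in\mathbb R^k$ with $\beta_k=0$, at least $L^{20}(\bar s+d_0)$ series in $\mathcal K$ have $|(B_1\beta)_i|\ge c_0$.

The last part of Assumption 4 says that the factors are nearly uncorrelated with their own reversals. For the linear processes of UY it holds with probability tending to one, since $F_1'JF_1=O_p(\sqrt T)$.

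Assumption 5(b) says that the nuisance factors are well represented in the reference set. It is vacuous for $k=1$. The factors may be correlated, and the columns of $B$ need not be orthogonal. Lemma 6 verifies Assumption 5 in the sWF model. Factors of equal strength are covered when $\mathcal K$ separates them in the sense of (b).

Our benchmark regresses each series on the true $F_1$ and knows the standard error
$$\sigma_i=(a_*'\Gamma_ia_*)^{1/2},\qquad a_*=F_1(F_1'F_1)^{-1}\iota_k .$$
It also knows $s$, and thresholds the $t$-statistics at $\mathtt t_s$. Its power is asymptotically
$$\mathcal P=\frac1s\sum_{i\in\mathcal S_k}\Phi\Big(\frac{|b_{ik}|}{\sigma_i}-\sqrt{2\log(N/s)}\Big).$$

**Theorem 3** (Oracle power). *Suppose Assumptions 2–5 hold, and let $\delta\to0$ with $\delta\ge1/N$. Then Procedure 1 satisfies (5) and*
$$\mathbb E\,|\widehat{\mathcal S}\cap\mathcal S_k|/s\ \ge\ \mathcal P-o(1).$$
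*If $\mathcal K=[N]$, then also $c_0-o_p(1)\le\underline N_k/s\le1+o_p(1)$.*

Since $|\mathcal S'|=o(s)$, the selected set is asymptotically specific to factor $k$ even when $k<r$. The last assertion shows that $\log\underline N_k/\log N$ is consistent for the exponent $\alpha_k$.

**Theorem 4** (Converses). *Let $r=k$.*

*(i) Let the errors be reversible and independent across series. Let the $k$th factor be a reversible random path, independent of the errors, with $|\mathcal S_k|\le d$. Then any procedure that satisfies (5) under Assumptions 1–3 has $\mathbb P(\widehat{\mathcal S}\ne\emptyset)\le\delta$.*

*(ii) Let $E$ have i.i.d. $N(0,1)$ entries, $F'F=TI_k$ and $1\le s\le N^{1-c_0}$. Fix the first $k-1$ columns of $B$ and the $s$ nonzero values of the last. Suppose that a procedure, which may know all of these and $F$, has $\mathbb P(\mathrm{FDP}>q)\le\delta\to0$ for every placement of the values. Then its power is at most $\mathcal P+o(1)$ for some placement.*

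By (i), the requirement on $s/d$ in Theorem 3 is necessary up to a power of $\log N$. Part (ii) is a version of the sequence-model bound of Abraham et al. (2024), and we include a short proof. When $\mathcal K=[N]$, Assumptions 3 and 5 do not depend on the placement, so Theorem 3 attains this bound.

## 5 Conclusion

Factor selection admits a finite-sample guarantee when the errors are reversible and locally dependent and the rotation is restricted as in Assumption 3. The guarantee holds whether the factors are strong, weak or absent. In the Gaussian setting of Theorem 3, it asymptotically costs no power relative to least squares on the true factors.

Three limits should be kept in mind. The constants and the powers of $\log N$ were chosen for short proofs, so the certificates will be zero in panels of moderate size; we report no numerical evidence. Power is established only for Gaussian errors, and its optimality only for i.i.d. errors. Finally, the theory does not cover general irreversible errors or small correlations among all pairs of series.

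# Supplementary Material

## A Proofs of the Main Results

For $\mathcal A\subset[N]$, let $\mathcal O(\mathcal A)$ be the set of series that are neither in $\mathcal A$ nor adjacent to it. It omits at most $d|\mathcal A|$ series. By Assumption 2, conditioning on the errors in $\mathcal A$ does not change the joint law of the errors in $\mathcal O(\mathcal A)$.

### A.1 Proof of Theorem 1

*Step 1: Reduction to finitely many rotations.* Fix the data, a design $\omega$ and a vector $h$. Consider the following linear system in $(y,\lambda)\in\mathbb R^k\times\mathbb R$:

- $\lambda\ge1$;
- $\varsigma_iz_i(y)-\lambda u_i\ge1$ and $-\varsigma_i\theta_i(y)\ge0$, for each $i$ counted in $V(\omega,h)$;
- $\varsigma_iz_i(y)+\lambda u_i\ge0$, for each $i$ with $u_i<\infty$ that is not counted in $D(\omega,h)$.

A large multiple of $(h,1)$ solves the system. Let $(y_*,\lambda_*)$ be its solution of smallest norm, and put $\tilde h=y_*/\lambda_*$. The constraints give
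$$V(\omega,\tilde h)\ge V(\omega,h),\qquad D(\omega,\tilde h)\le D(\omega,h).$$
It therefore suffices to prove (4) at $\tilde h$.

By the Karush–Kuhn–Tucker conditions, $(y_*,\lambda_*)$ is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem for cones, $k+1$ of these suffice. Then $(y_*,\lambda_*)$ is also the smallest solution of the subsystem they form.

Every constraint has one of $3N+1$ names: it is either the first one, or one of three types attached to a series. Call a list of $k+1$ names, with repetitions allowed, a *label*. There are at most $(4N)^{k+1}$ labels. For a design and a label, define $\tilde h$ from the smallest solution of the named subsystem, and set $\tilde h=0$ if this is undefined. Since $F$ and $B$ are nonrandom, $\tilde h$ is a measurable function of the errors of the anchors and of the named series. These series form a nonrandom set $\mathcal A$ with $|\mathcal A|\le m+k+1$.

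*Step 2: One design and one label.* Condition on the errors in $\mathcal A$, which fixes $G$ and $\tilde h$. For $i\in\mathcal O(\mathcal A)$, let $Y_i=1$ if $i$ is counted in $V(\omega,\tilde h)$, let $Y_i=-1$ if it is counted in $D(\omega,\tilde h)$, and let $Y_i=0$ otherwise. Then $Y_i$ is a function of $e_i$ alone.

Replacing $e_i$ by $Je_i$ leaves $x_i^+$ unchanged, and hence also $\varsigma_i$ and $u_i$. Because $JG^-=-G^-$, it replaces $z_i$ by $2\theta_i-z_i$. If $Y_i(e_i)=1$, then
$$\varsigma_i(2\theta_i-z_i)\le-\varsigma_iz_i<-u_i,$$
so $Y_i(Je_i)=-1$. Assumption 1 therefore gives $\mathbb EY_i\le0$.

Let $V_0$ and $D_0$ be the numbers of $i\in\mathcal O(\mathcal A)$ with $Y_i=1$ and $Y_i=-1$. By Lemma 1 with $\rho=0$, except with probability $Ne^{-\Delta/d}$,
$$V_0-D_0\le\sqrt{2\Delta(V_0+D_0)}\le\sqrt{2\Delta}\,\big(\sqrt{V_0}+\sqrt{D_0}\big).$$
Hence $\sqrt{V_0}\le\sqrt{D_0}+\sqrt{2\Delta}$. Also $V(\omega,\tilde h)\le V_0+d(m+k+1)$ and $D_0\le D(\omega,\tilde h)$. This proves (4) at $\tilde h$.

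Summing over designs and labels, the failure probability is at most $|\Omega|(4N)^{k+1}Ne^{-\Delta/d}\le\delta$. □

### A.2 Proof of Theorem 2

Let $\mathcal I$ be a $k$-carrier, and fix $W$. By (1), the equations $\theta_i(h)=0$, $i\notin\mathcal I$, form a linear system of rank at most $k-1$ in $h\in\mathbb R^k$. Let $h_0\ne0$ be a solution.

For every design with weights $W$ and every $\lambda$, each member of $\widehat{\mathcal S}(\omega,\lambda h_0)\setminus\mathcal I$ is counted in $V(\omega,\lambda h_0)$. On the event (4), it follows that
$$n_W(h_0,A)\le|A\cap\mathcal I|\quad\text{for all }A\subset[N]. \tag{A.1}$$

Taking $A=[N]$ proves (i). Under Assumption 3, taking $A=\mathcal K$ shows that $h_0$ is plausible, and then (3) and (A.1) prove (ii). The reported set thus has $|\widehat{\mathcal S}\cap\mathcal I|\ge(1-q)|\widehat{\mathcal S}|$ on the event (4), which gives (5). □

### A.3 Proof of Theorem 3

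Stationary Gaussian errors satisfy Assumption 1, so (5) holds.

In this proof and in Lemmas 2–5, $F$ and $b_i$ stand for $F_1$ and the $i$th row of $B_1$. Thus $x_i=Fb_i+e_i$ for $i\notin\mathcal S'$. Put $\varepsilon=L^{-4}$ and $\mathtt t=\mathtt t_s\asymp\sqrt L$. Note that $\Delta\le CdL^{10}$. For $\beta\in\mathbb R^k$, let $\beta_<$ be $\beta$ with its last entry set to zero. "With high probability" means with probability tending to one.

Call $W$ *good* if its anchors lie outside $\mathcal S'$, $\|EW\|\le\varepsilon\sqrt T$, and the smallest singular value of $B_1'W$ is at least the constant $c_1$ of Lemma 3. Goodness depends only on the errors of the anchors. For good $W$, define
$$Q_\pm=F'G^\pm/T,\qquad P_\pm=G^\pm Q_\pm^{-1}/T .$$
The inverses exist by Lemma 4. Then $P_\pm'F=I_k$ and
$$z_i(h)=\beta'P_-'x_i,\qquad\text{where }\beta=Q_-h. \tag{A.2}$$

Work on the event (4) and on the events of Lemmas 2–5. By Lemma 3, some $W=W_M$ is good. Let $\omega_*$ be the selection design with these weights, with $j=s$, and with $g$ the grid point nearest to $Q_+^{-1}\iota_k$. By Lemma 5, every plausible vector has a multiple in
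$$\mathcal H=\{h:\|Q_-h-\iota_k\|\le2/(L\sqrt T)\}.$$

Define
$$Z_i=(b_{ik}+a_*'e_i)/\sigma_i,\qquad \tilde Z_i=(Ja_*)'e_i/\sigma_i .$$
Since $J\Gamma_iJ=\Gamma_i$, both are normal with variance one, and $\tilde Z_i$ is centered. We have $\sigma_i\asymp T^{-1/2}$ and $\|P_\pm'x_i\|\le C$. Rounding $g$ changes $z_i^+$ by at most $C/(NT)$.

Let $\mathcal X$ be the exceptional set of Lemma 4, which has $o(s)$ elements. For $i\notin\mathcal X$, uniformly over $h\in\mathcal H$, that lemma and (A.2) give
$$\frac{z_i^++z_i(h)}{2\sigma_i}=Z_i+O(1/L),\qquad \frac{z_i^+-z_i(h)}{2\sigma_i}=\tilde Z_i+O(1/L),\qquad \frac{\mathtt t\hat\sigma_i}{\sigma_i}=\mathtt t+O(1/L).$$

A series is a discovery exactly when $\varsigma_iz_i(h)>0$ and $\varsigma_i(z_i^++z_i(h))>2\mathtt t\hat\sigma_i$. It enters the mirror count only if $\varsigma_i(z_i^+-z_i(h))>2\mathtt t\hat\sigma_i$. Hence, for some $\eta=C/L$, all $i\notin\mathcal X$ and all $h\in\mathcal H$:

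- if $|Z_i|>\mathtt t+\eta$ and $|\tilde Z_i|<\mathtt t/2$, then $i$ is a discovery;
- if $i$ is a discovery, then $|Z_i|>\mathtt t-\eta$;
- if $i$ enters the mirror count, then $|\tilde Z_i|>\mathtt t-\eta$.

We have $N\{1-\Phi(\mathtt t-\eta)\}\le Cs/\mathtt t=o(s)$. Also $\mathbb P(||Z_i|-\mathtt t|\le\eta)+\mathbb P(|\tilde Z_i|\ge\mathtt t/2)\to0$ uniformly in $i$. Put $\mathcal T=\{i\in\mathcal S_k:|Z_i|>\mathtt t\}$. Markov's inequality yields
$$\sup_{h\in\mathcal H}\Big\{|\widehat{\mathcal S}(\omega_*,h)\,\triangle\,\mathcal T|+D(\omega_*,h)\Big\}=o_p(s). \tag{A.3}$$
Since $\overline V\le2D+4\Delta+d(m+k+1)$ and $s\ge L^{20}d$, we also have $\sup_{h\in\mathcal H}\overline V(\omega_*,h)=o_p(s)$.

Let $A=\widehat{\mathcal S}(\omega_*,Q_-^{-1}\iota_k)$. A plausible vector exists by Section A.2. Thus (A.3) gives
$$\underline n_W(A)\ge|\mathcal T|-o_p(s),\qquad|A|\le|\mathcal T|+o_p(s).$$
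Assumption 5(a) gives $|\mathcal T|\ge c_0s-o_p(s)$. So $A$ qualifies in Step 3 with high probability, and the reported set has a certificate at least as large. By Theorem 2(ii) and $|\mathcal S'|=o(s)$,
$$|\widehat{\mathcal S}\cap\mathcal S_k|\ge|\mathcal T|-o_p(s).$$
Both counts are at most $s$, and $\mathbb E|\mathcal T|\ge s\mathcal P$. This proves the power bound.

Finally, let $\mathcal K=[N]$. An implausible $h\ne0$ has $n_W(h,[N])>\bar s\ge s$. A plausible one has $n_W(h,[N])\ge|\mathcal T|-o_p(s)$. Hence $\underline N_k\ge c_0s-o_p(s)$. Theorem 2(i) gives $\underline N_k\le|\mathcal I|=s+o(s)$. □

### A.4 Proof of Theorem 4

(i) Let $f_k$ be the $k$th factor, and regard $e_i+b_{ik}f_k$ as the error of series $i$. These errors are reversible. They satisfy Assumption 2 for the graph that joins all pairs in $\mathcal S_k$. The same data therefore follow a model with $k-1$ factors, in which $\mathcal I=\emptyset$ satisfies Assumption 3. In that model, every nonempty selection has FDP equal to one.

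(ii) Form $s$ disjoint blocks of $n=\lfloor N/s\rfloor$ series. Place the $j$th value uniformly in block $j$, independently over $j$, and let $\mu_j$ be $\sqrt T$ times that value.

Obtain $\mathcal R$ from $\widehat{\mathcal S}$ by discarding every block that contains more than $L$ selections. If $\mathrm{FDP}\le q$, then $|\widehat{\mathcal S}|\le s/(1-q)$, so at most $Cs/L$ blocks are discarded. The powers of $\mathcal R$ and $\widehat{\mathcal S}$ thus differ by at most $C/L+\delta$.

Fix the placements outside block $j$. Let $\mathbb P_i$ be the law of the data with the $j$th value at series $i$, and $\mathbb P_0$ the law with that value removed. With $Z_i=f_k'x_i/\sqrt T$, the likelihood ratio $\Lambda_i=d\mathbb P_i/d\mathbb P_0$ satisfies $\log\Lambda_i=\mu_jZ_i-\mu_j^2/2\le Z_i^2/2$. Summing over $i$ in the block,
$$\frac1n\sum_i\mathbb P_i(i\in\mathcal R)\le\frac1n\sum_i\mathbb P_i(\Lambda_i>n/L^2)+\frac1{L^2}\sum_i\mathbb P_0(i\in\mathcal R).$$

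The last term is at most $1/L$. The first is at most the probability that an $N(\mu_j,1)$ variable exceeds $\sqrt{2\log(n/L^2)}=\mathtt t_s-o(1)$ in absolute value. This equals $\Phi(|\mu_j|-\mathtt t_s)+o(1)$, uniformly in $\mu_j$. Averaging over $j$ bounds the mean power over placements by $\mathcal P+o(1)$. □

## B Lemmas and their Proofs

**Lemma 1.** *Suppose Assumption 2 holds. For $i$ in a subset of $[N]$, let $Y_i\in\{-1,0,1\}$ be a function of $e_i$ with $\mathbb EY_i\le-\rho\,\mathbb E|Y_i|$, where $\rho\ge0$. Put $n=\sum_i|Y_i|$. For any $x>0$, with probability at least $1-Ne^{-x/d}$,*
$$\sum_iY_i\le-\rho n+\sqrt{2xn}.$$

*Proof.* For $\gamma>0$, let $U_i=\exp\{\gamma(Y_i+\rho|Y_i|)-\gamma^2|Y_i|/2\}$. Given $Y_i\ne0$, the variable $Y_i$ takes the values $\pm1$ and has mean at most $-\rho$. Hoeffding's lemma therefore gives $\mathbb EU_i\le1$.

The graph has a proper coloring with $d$ colors, and errors of the same color are mutually independent. Hölder's inequality across the colors gives $\mathbb E\prod_iU_i^{1/d}\le1$. So, except with probability $e^{-x/d}$,
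$$\sum_iY_i+\rho n\le x/\gamma+\gamma n/2.$$
Take a union bound over $\gamma=\sqrt{2x/j}$, $j\in[N]$, and use $j=n$. The case $n=0$ is trivial. □

Lemmas 2–5 assume the conditions of Theorem 3.

**Lemma 2.** *With high probability, for all $i$, all $j\ne i$ not adjacent to $i$, and all $|l|\le H$,*
$$\|e_i\|\le C\sqrt T,\qquad\|F^{\pm\prime}e_i\|\le L\sqrt T,\qquad|e_i'e_j|\le L\sqrt T,\qquad\Big|\frac2T\sum_te^+_{ti}e^+_{t+l,i}-\gamma_i(l)\Big|\le\frac L{\sqrt T}.$$

*Proof.* Since $\|\Gamma_i\|\le C_0$, the second bound fails with probability at most $Ce^{-cL^2}$.

Each of $\|e_i\|^2$, $e_i'e_j$ and $\sum_te^+_{ti}e^+_{t+l,i}$ is a quadratic form, with bounded spectral norm, in at most $2T$ independent standard normal variables. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), such a form deviates from its mean by more than $x$ with probability at most $2\exp\{-c\min(x^2/T,x)\}$. Take $x=L\sqrt T/4$.

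The three means are $O(T)$, zero and $T\gamma_i(l)/2+O(1)$. For the last, use $2\,\mathbb Ee^+_{ti}e^+_{t+l,i}=\gamma_i(l)+\gamma_i(T+1-2t-l)$. A union bound finishes the proof. □

**Lemma 3.** *For some constant $c_1>0$, with high probability $W_M$ is good for $M=\lceil L^{10}d_0\rceil$.*

*Proof.* We first show that for every unit $\beta\in\mathbb R^k$, at least $M$ series outside $\mathcal S'$ have $|b_i'\beta|\ge c$. If $\|\beta_<\|$ is below a small constant, use the series in Assumption 5(a), of which at most $d_0$ lie in $\mathcal S'$. Otherwise apply Assumption 5(b) to $\beta_</\|\beta_<\|$, and discard the at most $\bar s$ series that lie in $\mathcal I$. The remaining ones have $b_{ik}=0$.

Work on the event of Lemma 2, and consider stage $j\le k$ of Step 1. There is a unit vector $y$ in the column space of $F$ that is orthogonal to $Xv_1,\dots,Xv_{j-1}$. For $i\notin\mathcal S'$, we have $y'x_i=b_i'F'y+O(L)$, and $\|F'y\|\ge c\sqrt T$. Hence some admissible $v$ has $\|\tilde Xv\|\ge y'Xv\ge c\sqrt T$. Since $\|v\|_1=1$, the choice of $v_j$ gives
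$$c^2T\le\|\tilde Xv\|^2\le\max_i|\tilde x_i'\tilde Xv|\le\max_i\tilde x_i'\tilde Xv_j\le C\sqrt T\,\|\tilde Xv_j\|.$$
So the vectors $Xv_j/\sqrt T$ have bounded norms, and their Gram determinant is bounded below. The smallest singular value of $X(v_1,\dots,v_k)$ is therefore at least $c\sqrt T$.

Separating equal or adjacent pairs from the others gives $\|Ev_j\|^2/T\le Cd/M+L/\sqrt T=o(\varepsilon^2)$. Let $w_j$ be the $j$th column of $W_M$. Given the data, both $\|X(w_j-v_j)\|^2$ and $\|E(w_j-v_j)\|^2$ have expectation at most $CT/m_0=o(\varepsilon^2T)$. An anchor falls in $\mathcal S'$ with probability at most $md_0/M\to0$.

With high probability, then, $XW_M=FB_1'W_M+EW_M$, $\|EW_M\|\le\varepsilon\sqrt T$, and the smallest singular value of $XW_M$ is at least $c\sqrt T$. The claim follows from $\|F\|\le C\sqrt T$. □

**Lemma 4.** *For large $N$, every good $W$ has $\|Q_\pm^{-1}\|\le C$ and*
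$$P_\pm=2F^\pm(F'F)^{-1}+R_\pm,\qquad\|R_\pm\|\le C\varepsilon/\sqrt T. \tag{B.1}$$
*With high probability, every good $W$ has a set $\mathcal X\supset\mathcal S'$ of at most $2dm+d_0$ series outside which*
$$\iota_k'P_\pm'x_i=b_{ik}+2a_*^{\pm\prime}e_i+O(L^{-3}T^{-1/2}),\qquad\hat\sigma_i/\sigma_i=1+O(L^{-2}).$$
*Here $\hat\sigma_i$ is computed at the grid point nearest to $Q_+^{-1}\iota_k$.*

*Proof.* Write $G=F\Lambda+EW$, where $\Lambda=B_1'W$ and $\Lambda^{-1}$ are bounded. By Assumption 4, $Q_\pm=F'F\Lambda/(2T)+O(\varepsilon)$. Hence $Q_\pm^{-1}$ is bounded and $\Lambda Q_\pm^{-1}=2T(F'F)^{-1}+O(\varepsilon)$. This proves (B.1).

Let $\mathcal A$ be the anchors, and condition on their errors. This fixes $R_\pm$ and determines whether $W$ is good. If it is, each $i\in\mathcal O(\mathcal A)$ has $\max_\pm\|R_\pm'e_i\|>\varepsilon L/\sqrt T$ with probability at most $e^{-cL^2}$. If more than $dm$ of these series exceed the bound, then $m$ of them share a color. That has probability at most $N^me^{-cmL^2}$, which still tends to zero after a union bound over the $(2N)^m$ weight matrices.

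Let $\mathcal X$ consist of the series that exceed the bound, those outside $\mathcal O(\mathcal A)$, and $\mathcal S'$. The first expansion follows from (B.1).

For the second, work on the event of Lemma 2. For $i\notin\mathcal S'$,
$$x_i^+=G^+\Lambda^{-1}b_i-E^+W\Lambda^{-1}b_i+e_i^+.$$
The smallest singular value of $G^+$ is at least $c\sqrt T$. So the projection of $e_i^+$ on $G^+$ has norm at most $C\|G^{+\prime}e_i\|/\sqrt T\le C\varepsilon\sqrt T$. It follows that $\|\hat e_i-e_i^+\|\le C\varepsilon\sqrt T$, and then $|\hat\gamma_i(l)-\gamma_i(l)|\le C\varepsilon$ for $|l|\le H$.

At the stated grid point, $\|a-a_*\|\le C\varepsilon/\sqrt T$. Also $|\sum_ta_ta_{t+l}|\le\|a\|^2\le C/T$ and $\sum_{|l|>H}|\gamma_i(l)|\le C/H$. Therefore
$$T|\hat\sigma_i^2-\sigma_i^2|\le C(H\varepsilon+1/H)\le CL^{-2}.\qquad\square$$

**Lemma 5.** *With high probability, for every good $W$, every plausible $h$ with $\|Q_-h\|=1$ has $\|(Q_-h)_<\|<1/(L\sqrt T)$.*

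*Proof.* For $k=1$ there is nothing to prove. Put $\kappa=1/(4L^2\sqrt T)$, and fix an $(NT)^{-1}$-net of the unit sphere with at most $(3NT)^k$ points. In a probe design, call $i$ *active* if $u_i=0$.

*Step 1: A uniform count.* Fix a probe design with anchors $\mathcal A$, and a net point $\beta^\circ$. Condition on the errors of the anchors, and suppose that $W$ is good. For $i\in\mathcal O(\mathcal A)\setminus\mathcal I$, let $Y_i=0$ if $i$ is inactive. If $i$ is active, let $Y_i=1$ when $\varsigma_i\beta^{\circ\prime}P_-'e_i>-\kappa$, and $Y_i=-1$ otherwise.

Since $\Gamma_i$ commutes with $J$, the Gaussian vectors $e_i^+$ and $e_i^-$ are independent. Activity and $\varsigma_i$ depend only on $e_i^+$. The variable $\beta^{\circ\prime}P_-'e_i$ depends only on $e_i^-$, and is centered normal with variance at most $C/T$. Thus $\mathbb EY_i\ge\rho\,\mathbb E|Y_i|$ with $\rho=c/L^2$.

There are at most $\exp(CL^{10})$ choices of the design and the net point. Apply Lemma 1 to the variables $-Y_i$ with $x=dL^{11}$. With high probability, for all choices with good $W$,
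$$\sum_iY_i\ge\rho\sum_i|Y_i|-\Big(2dL^{11}\sum_i|Y_i|\Big)^{1/2}. \tag{B.2}$$

*Step 2: Rejecting a rotation.* Work also on the event of Lemma 2. Let $\beta=Q_-h$ be a unit vector with $\|\beta_<\|\ge1/(L\sqrt T)$, and put $v=\beta_</\|\beta_<\|$. Take the probe design $\omega$ whose $g$ is nearest to $Q_+^{-1}v$. For $i\notin\mathcal I$, (B.1) gives
$$|z_i^+-b_i'v|\le\|P_+'e_i\|+C/(NT)\le C\varepsilon<1/(2L).$$
By Assumption 5(b), the number $n$ of active series is at least $L^{20}(\bar s+d)/2$.

Each active $i\notin\mathcal I$ has $\varsigma_ib_i'v\ge1/(2L)$ and $b_{ik}=0$. Hence
$$\varsigma_ib_i'\beta=\|\beta_<\|\,\varsigma_ib_i'v\ge2\kappa.$$
Let $\beta^\circ$ be the net point nearest to $\beta$. Then $|(\beta-\beta^\circ)'P_-'e_i|\le C/(NT)\le\kappa$. By (A.2), $Y_i=1$ therefore implies $\varsigma_iz_i(h)>0$, so that $i$ is a discovery.

Write $R=|\widehat{\mathcal S}(\omega,h)|$ and $D=D(\omega,h)$, so that $R+D\le n$. At most $n_0=\bar s+dm$ active series lie outside $\mathcal O(\mathcal A)\setminus\mathcal I$. By (B.2),
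$$R-D\ge2R-n\ge\sum_iY_i-n_0\ge\rho n-2n_0-\sqrt{2dL^{11}n}.$$
By (2),
$$\overline V-D\le\sqrt{8\Delta n}+2\Delta+d(m+k+1).$$
The lower bound on $n$ makes every term on these two right-hand sides, other than $\rho n$, of order $o(\rho n)$. Hence $R-\overline V\ge\rho n/2>\bar s$ for large $N$. All discoveries of a probe design lie in $\mathcal K$, so $h$ is not plausible. □

**Lemma 6.** *Let $r$ be fixed. Suppose that $B$ has bounded entries and orthogonal columns, and that column $\ell$ has $N_\ell=\lfloor N^{\alpha_\ell}\rfloor$ nonzero entries and squared norm of order $N_\ell$, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. Set $\alpha_0=1$ and $\alpha_{r+1}=0$. Suppose that $\alpha_{k-1}>\alpha_k>\alpha_{k+1}$ and that, for some $\zeta>0$,*
$$d\le N^{\alpha_k-\zeta},\qquad N_k+\dots+N_r\le\bar s\le N^{\alpha_{k-1}-\zeta}.$$
*If $\|F\|\le C\sqrt T$, then Assumptions 3 and 5 hold with $\mathcal K=[N]$ for large $N$.*

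*Proof.* Assumption 3 and the boundedness conditions are immediate. For Assumption 5(a), note that a vector with $n$ bounded entries and squared norm at least $cn$ has at least $c'n$ entries of absolute value at least $c'$. The polynomial gaps give $L^{20}d_0\le s$.

For (b), let $k\ge2$ and let $\beta$ be a unit vector supported on $[k-1]$. For a small constant $\eta>0$, choose $\ell$ to maximize $\eta^\ell|\beta_\ell|$. Then $|\beta_\ell|\ge\eta^k/\sqrt k$, and $|\beta_j|\le\eta|\beta_\ell|$ for $j<\ell$.

Restrict $B_1\beta$ to $\mathcal S_\ell\cup\dots\cup\mathcal S_{k-1}$, which has at most $kN_\ell$ elements. By orthogonality, columns $\ell,\dots,k-1$ contribute a vector of norm at least $c|\beta_\ell|\sqrt{N_\ell}$. The earlier columns contribute at most $C\eta|\beta_\ell|\sqrt{N_\ell}$. For small $\eta$, the restriction therefore has squared norm at least $cN_\ell$.

By the first paragraph, at least $c'N_{k-1}$ entries of $B_1\beta$ have absolute value at least $c'$. This exceeds $L^{20}(\bar s+d_0)$ for large $N$. □
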